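\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{\bf Order invariance in multivariate quantile regression forces a constant copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Multivariate quantile regression (MQR) traces the level sets of a joint conditional distribution function by a chain of linear quantile regressions, which can be run in any order of the outcomes. This paper determines when the order does not matter. For smooth distributions with full support and finite means, and regressors with convex support, one order and its reverse are both correctly specified if and only if the marginal quantiles are linear and the conditional copula does not depend on the regressors. Every MQR coefficient is then an ordinary univariate quantile regression coefficient. For analytic distributions the same holds for polynomial, spline and trigonometric specifications of every degree. We identify, in all dimensions, exactly which sets of orders force this conclusion. The tail condition is sharp, since the conclusion fails for tails of Cauchy type. The proofs rest on the geometry of doubly ruled surfaces.
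\end{abstract}

\section{Introduction}

A main reason for modeling several outcomes jointly is that covariates may change the way in which the outcomes move together. Separate univariate quantile regressions (QR) cannot detect such a change. Multivariate versions of QR have been built from geometric and directional quantiles \citep{Chaudhuri96,Koltchinskii97,HPS10} and from optimal transport \citep{CCG16}.

\citet{GMR25} take as their object the set on which the joint conditional distribution function equals $\tau$, called the quantile graph. Their multivariate quantile regression (MQR) reaches a point of the graph by a linear QR of $Y_1$ on $X$, then a linear QR of $Y_2$ on $X$ among the observations below the first fit, and so on. With $m$ outcomes there are $m!$ such chains. The authors regard them as equivalent representations of one model, and they suggest comparing them as a check on the specification. This presupposes that several chains can be linear at once. They do not ask which distributions have that property.

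One such class is easy to find. If the marginal quantiles are linear and the copula does not depend on $X$, every chain is linear. For two outcomes this follows from the copula formula for conditional value-at-risk in \citet{MS14}. It is not evident that the class is exhaustive. Linearity of one chain leaves ample room for covariates to move the copula, and the coefficients of a second chain are further unrestricted functions of the quantile indices.

This paper proves that, under regularity conditions, there is no other case. Suppose that every pair of outcomes appears in both relative positions among the linear chains, for which two chains suffice. Then the copula is constant. If some pair is never reversed, the conclusion fails. When the regressors have convex support, we need two derivatives of the distribution functions and upper tails of order $o(1/s)$. The latter cannot be relaxed to $O(1/s)$. For analytic distributions the result covers every connected semialgebraic support, so that adding powers, interactions or spline terms does not help. To our knowledge no converse of this kind was known, even for two outcomes and one covariate.

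The idea is simplest with two outcomes and a scalar covariate. Stacking the $\tau$-graphs over the values of the covariate gives a surface in $\R^3$, and each linear chain covers this surface with straight lines. The two families of lines coincide at all levels exactly when the copula is constant. Where they differ, the surface is doubly ruled, so it is a quadric or a plane. A quadric makes the whole graph a hyperbola, which requires an infinite mean. Planar pieces are incompatible with smoothness. For nonlinear transformations of the covariate the lines become algebraic curves, and a degree count in a function field replaces the classification of doubly ruled surfaces.

Two settings show what is at stake.

\vspace{.3cm}
\noindent\textbf{Exchange rate pass-through.} \citet{GMR25} study the response of output and inflation to a devaluation in both orders. Under our conditions, maintaining both specifications amounts to assuming that a devaluation leaves the rank dependence between the two variables unchanged.

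\vspace{.3cm}
\noindent\textbf{Systemic risk.} After a change of signs, a bivariate chain is a linear conditional value-at-risk (CoVaR) regression \citep{DH24,Hoga26}. The two orders describe a market given distress at a bank, and the bank given distress in the market. For analytic distributions, linearity of both over any open range of tail levels already rules out an effect of the predictors on the copula.
\vspace{.3cm}

Section \ref{bivariate} describes the bivariate problem and gives three examples that delimit the result. Section \ref{multivariate} states the general theorem. Section \ref{comparison} relates it to other work, and Section \ref{conclusion} concludes. The Appendix contains the proofs.

\section{Motivation and the bivariate case}\label{bivariate}

\subsection{The unconditional case}

Let $F$ be a twice continuously differentiable distribution function on $\R^2$ with positive first partial derivatives. Suppose that its margins $F_1,F_2$ have positive derivatives, and let $Q_j=F_j^{-1}$. The quantile graph $\Gamma_\tau=\{y:F(y)=\tau\}$ is the graph of a strictly decreasing function from $(Q_1(\tau),\infty)$ onto $(Q_2(\tau),\infty)$. Write $\tilde y_j=y_j-Q_j(\tau)$ for the distances to its two asymptotes.

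The tails of $Y$ control how fast the asymptotes are approached. On $\Gamma_\tau$,
\[
F_2(y_2)-\tau=P(Y_1>y_1,Y_2\le y_2)\le P(Y_1>y_1).
\]
Since $F_2'(Q_2(\tau))>0$, this gives $\tilde y_2=O(P(Y_1>y_1))$ as $y_1\to\infty$. The other end is symmetric. Hence, if $sP(Y_j>s)\to0$ as $s\to\infty$ for $j=1,2$, then
\begin{equation}\label{eq:ends}
\tilde y_1\tilde y_2>0\ \text{ on }\Gamma_\tau,\qquad \tilde y_1\tilde y_2\to0\ \text{ at both ends of }\Gamma_\tau .
\end{equation}

\subsection{The regression case}

Let $X$ be a $1\times k$ vector of regressors with values in $\mathcal X\subseteq\R^k$. Denote by $\Gamma_\tau(x)$, $Q_j(\cdot|x)$ and $C_x$ the quantile graph, the marginal quantile functions and the copula of $Y$ given $X=x$.

For $u\in(\tau,1)$, the order $1\to2$ selects the point of $\Gamma_\tau(x)$ whose first coordinate is $Q_1(u|x)$. The order is linear if this point equals $xL_\tau(u)$ for a $k\times2$ matrix $L_\tau(u)$. Likewise, $2\to1$ is linear if the point with second coordinate $Q_2(v|x)$ equals $xM_\tau(v)$. When both are linear,
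\begin{equation}\label{eq:meet}
xL_\tau(u)=xM_\tau(v)\quad\Longleftrightarrow\quad C_x(u,v)=\tau .
\end{equation}

In each of the following examples $x=(1,w)$, and the copula varies with $w$.

\begin{example}[One order]\label{ex:one}
Let $\Lambda$ be the logistic distribution function, $0\le w\le1$, and
\[
F(y|x)=\Lambda(y_1)\Lambda(z),\qquad z=y_2-w\Lambda(y_1).
\]
The density is $\Lambda'(y_1)\Lambda'(z)\{1-w\Lambda(y_1)(1-2\Lambda(z))\}>0$. It is analytic, and both margins are logistic. The order $1\to2$ selects $(\Lambda^{-1}(u),\Lambda^{-1}(\tau/u)+wu)$, so it is linear. The copula is $u\Lambda(\Lambda^{-1}(v)+w(1-u))$.
\end{example}

\begin{example}[Both orders, tails of Cauchy type]\label{ex:tail}
Put $r(s)=s+\sqrt{1+s^2}$, $G=r/(1+r)$ and $\kappa=wr^2$, with $0<w\le1/4$. Let $s=s(y,w)$ be the unique root below $\min(y_1,y_2)$ of
\[
(y_1-s)(y_2-s)=\kappa(s),
\]
and set $F(y|x)=G(s)$. With $N=y_1+y_2-2s+\kappa'(s)>0$, implicit differentiation gives
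\[
\partial_1s=\frac{y_2-s}{N},\qquad \partial_2s=\frac{y_1-s}{N},\qquad
\partial_1\partial_2F=\frac{(\kappa G')'}{N^2}+\frac{\kappa G'\,(2-\kappa'')}{N^3}.
\]
In terms of $t=s/\sqrt{1+s^2}$ we have $\kappa G'=w(1+t)G^2$, which is increasing, and $\kappa''=2w(1+t)^2(2-t)<2$. So $\partial_1\partial_2F>0$. Moreover $s\to y_2$ as $y_1\to\infty$, and symmetrically. Thus $F$ is an analytic distribution function with positive density and both margins equal to $G$. As $s$ is strictly decreasing in $w$, the copula varies.

With $s_\tau=G^{-1}(\tau)$, the order $1\to2$ selects
\[
q_1=G^{-1}(u),\qquad q_2=s_\tau+w\,\frac{r(s_\tau)^2}{G^{-1}(u)-s_\tau}.
\]
It is linear, and by symmetry so is $2\to1$. Here $sP(Y_j>s|X=x)\to1/2$, and all moments of order less than one are finite.
\end{example}

\begin{example}[Both orders, no smoothness]\label{ex:rough}
For $0\le w\le1$ let $C^*_w$ be the Archimedean copula with generator $\psi_w(t)=-\log t+w(1-t)$. No two of these generators are proportional, so the copulas differ. Let $C_x(u,v)=C^*_w(2u,2v)/4$ on $[0,1/2]^2$ and $C_x(u,v)=uv$ elsewhere. Give both margins the quantile function $Q(u|x)=-\psi_w(2u)$ for $u\le1/2$ and $Q(u|x)=-\log(2-2u)$ for $u>1/2$. The density on $\R^2$ is positive but discontinuous, and the tails are exponential.

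The order $1\to2$ selects $q_2=\psi_w(2u)-\psi_w(4\tau)$ if $2\tau\le u\le1/2$, and $q_2=Q(\tau/u|x)$ otherwise. It is linear, and by symmetry so is $2\to1$.
\end{example}

A second order, a tail bound and some smoothness are therefore all needed. The next section shows that together they are enough.

\section{The general multivariate model}\label{multivariate}

\subsection{The model}

Let $Y=(Y_1,\dots,Y_m)$ with $m\ge2$. For nonempty $S\subseteq\{1,\dots,m\}$, let $F_S(\cdot|x)$ and $C_{S,x}$ be the distribution function and the copula of $Y_S=(Y_j)_{j\in S}$ given $X=x$. We omit $S$ when it is the full set. A version of the conditional law is fixed, and identities in $x$ are meant on all of $\mathcal X$.

An order is a permutation $\pi$ of $\{1,\dots,m\}$. Its sequential quantile at the indices $(\tau_1,\dots,\tau_m)\in(0,1)^m$ is the solution $q=q^\pi(\tau_1,\dots,\tau_m|x)$ of
\begin{equation}\label{eq:seq}
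P\left[Y_{\pi(1)}\le q_{\pi(1)},\dots,Y_{\pi(j)}\le q_{\pi(j)}\,\middle|\,X=x\right]=\tau_1\cdots\tau_j,\qquad j=1,\dots,m.
\end{equation}
It lies on the quantile graph of level $\tau_1\cdots\tau_m$.

\begin{definition}
The order $\pi$ is linear if for every $(\tau_1,\dots,\tau_m)$ there is a $k\times m$ matrix $B$ such that $q^\pi(\tau_1,\dots,\tau_m|x)=xB$ on $\mathcal X$.
\end{definition}

This is correct specification of the MQR model of \citet{GMR25} in the order $\pi$.

\begin{definition}
A nonempty set $\Pi$ of orders is reversing if, for all $i\ne j$, some member of $\Pi$ places $i$ before $j$ and some member places $j$ before $i$.
\end{definition}

For instance, $1\to\cdots\to m$ and $m\to\cdots\to1$ form a reversing set.

\subsection{Characterization of the order-invariant MQR model}

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

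\begin{assumption}\label{assump1}\leavevmode
\begin{itemize}
\item[(A1)] For all $x$ and $S$, the function $F_S(\cdot|x)$ is twice continuously differentiable on $\R^{|S|}$, with strictly positive first partial derivatives.
\item[(A2)] For all $x$ and $j$, $sP(Y_j>s|X=x)\to0$ as $s\to\infty$.
\item[(A3)] At least one of the following holds.
\begin{itemize}
\item[(i)] Any two points of $\mathcal X$ are joined by a polygonal path in $\mathcal X$.
\item[(ii)] The set $\mathcal X$ is connected and semialgebraic, and every $F_S(\cdot|x)$ is real analytic on $\R^{|S|}$.
\end{itemize}
\end{itemize}
\end{assumption}

No regularity in $x$ is imposed. Condition (A2) follows from finite conditional means. Condition (A3)(i) covers every convex support. The support condition in (A3)(ii) holds when $X$ is a polynomial, continuous spline or trigonometric basis, of any size, in covariates that range over a box. Nondegenerate Gaussian laws, and Student laws with more than one degree of freedom, satisfy all the conditions on $Y$.

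Under (A1), $F_S$ increases strictly in $y_j$ from $0$ to $F_{S\setminus\{j\}}$, where $F_\emptyset=1$. So \eqref{eq:seq} defines a bijection between $q\in\R^m$ and the indices in $(0,1)^m$. Its Jacobian is triangular and nonsingular. It is therefore a $C^2$ diffeomorphism, and an analytic one under (A3)(ii).

The first lemma passes linearity to subvectors. The other two settle the bivariate problem along a path of regressors.

\begin{lemma}\label{lem:sub}
Assume (A1). If $\pi$ is linear, so is the order that it induces on each subvector $Y_S$. In particular, all marginal quantiles are linear.
\end{lemma}

\begin{lemma}\label{lem:line}
Let $m=2$, assume (A1) and (A2), and let both orders be linear. Then $C_x$ is constant on every open line segment in $\mathcal X$.
\end{lemma}

Call a set $\{(\lambda_1(z),\lambda_2(z)):z\in\CC\setminus\{0\}\}$ a Laurent curve if $\lambda_1$ and $\lambda_2$ are complex polynomials in $z$ and $1/z$.

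\begin{lemma}\label{lem:curve}
Let $m=2$, assume (A1), and let both orders be linear. Let $w\mapsto x(w)\in\mathcal X$ be a real analytic map on an open interval $I$ whose coordinates are algebraic functions.
\begin{itemize}
\item[(a)] If $C_{x(w)}$ is not constant, then some $\Gamma_\tau(x(w))$ has an arc that lies on a Laurent curve.
\item[(b)] If (A2) holds and $F(\cdot|x)$ is real analytic, then no arc of $\Gamma_\tau(x)$ lies on a Laurent curve.
\end{itemize}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm}
Let Assumption \ref{assump1} hold and let $\Pi$ be reversing. The following are equivalent.
\begin{itemize}
\item[(a)] Every order in $\Pi$ is linear.
\item[(b)] All $m!$ orders are linear.
\item[(c)] There are a copula $C$ and functions $\beta_j:(0,1)\to\R^k$ such that $C_x=C$ and $Q_j(u|x)=x\beta_j(u)$ for all $x$, $j$ and $u$.
\end{itemize}
In that case
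\begin{equation}\label{eq:coef}
q^\pi(\tau_1,\dots,\tau_m|x)=\big(x\beta_1(u_1),\dots,x\beta_m(u_m)\big),
\end{equation}
where $(u_1,\dots,u_m)$ is the sequential quantile of $C$ for the same order and indices. Under (A3)(ii), it suffices in (a) that each order be linear on some nonempty open set of indices.

If $\Pi$ is not reversing, there is a model satisfying Assumption \ref{assump1} for which (a) holds and (c) fails.
\end{theorem}

By \eqref{eq:coef}, every marginal effect in an order-invariant MQR model is the effect in a univariate QR of one outcome on $X$. The joint distribution only determines the indices $u_j$ at which those regressions are read. Example \ref{ex:tail} shows that (A2) cannot be weakened to boundedness of $sP(Y_j>s|X=x)$, even for analytic laws. Example \ref{ex:rough} shows that (A1) cannot be weakened to positivity of the density.

When $X$ includes discrete variables, the theorem applies to each connected component of $\mathcal X$ that satisfies (A3). Nothing can be said in general across components, since a saturated model in dummy variables is linear in every order.

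The theorem also bears on the simulation design of \citet{GMR25}. There, with a scalar covariate $w$, the errors of the two outcomes are $s_1\varepsilon_1$ and $s_1\varepsilon_1+s_2\varepsilon_2$, where $s_j=1+\alpha_j|w|$ and the $\varepsilon_j$ are independent standard normal. Both reported cases have $\alpha_1=\alpha_2$, so (c) holds with regressors $(1,w,|w|)$. For unequal nonnegative $\alpha_1,\alpha_2$ the correlation depends on $w$. No polynomial or continuous spline basis can then make both orders correct.

\section{Comparison with other approaches}\label{comparison}

Theorem \ref{thm} is a compatibility result for conditional specifications, a subject surveyed by \citet{ACS01}. The characterizations there typically place the conditional laws in prescribed parametric families. Here the laws are nonparametric, and only the dependence of their quantiles on a third variable is restricted.

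Constancy of $C_x$ is known as the simplifying assumption. It is usually imposed for convenience and then tested \citep{DF17,PS18}. Methods that avoid it model the dependence explicitly, as in quantile association regression \citep{LCF14}. Order-invariant MQR does not mention a copula, but it implies the simplifying assumption. Similarly, \citet{DH24} illustrate correctly specified CoVaR models with a constant-correlation volatility model and a vector autoregression with i.i.d.\ errors. Both have a constant copula, and Theorem \ref{thm} shows when this is unavoidable.

The restriction comes from sequential conditioning. Other parametrizations of the same quantile graph can be linear and symmetric in the outcomes while the copula varies. For $p\in(0,1)^m$ with $\sum_jp_j=1-\tau$, consider the convex loss
\[
\rho_p(e)=\max(0,e_1,\dots,e_m)-\sum_{j=1}^mp_je_j ,
\]
which is the usual check function when $m=1$. It is familiar as the cost of lead times in assembly systems \citep{Yano87}, and part (a) below is a form of the inversion of \citet{HM93}. We record it for the contrast in part (b).

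\begin{proposition}\label{prop}
(a) If $Y$ given $X=x$ has a positive density on $\R^m$ and a finite mean, then $q\mapsto E[\rho_p(Y-q)|X=x]$ has a unique minimizer $q(p|x)$. The map $p\mapsto q(p|x)$ is a bijection onto $\{y:F(y|x)=\tau\}$.

(b) If $F(y|x)=\exp\{-(\sum_je^{-y_j/(x\theta)})^{x\theta}\}$ with $0<x\theta\le1$, then
\[
q_j(p|x)=-\log(-\log\tau)-x\theta\,\log\frac{p_j}{1-\tau}.
\]
\end{proposition}

In (b) the regressors affect only the copula. Suppose that $\mathcal X$ is convex, $X$ includes an intercept and $x\theta$ is not constant. By Theorem \ref{thm}, an order and its reverse cannot both be linear. Yet every $q(p|x)$ is linear in $x$. The sample analogue, minimizing $\sum_i\rho_p(y_i-x_iB)$ over $B$, is a single linear program that needs no ordering.

\section{Conclusion}\label{conclusion}

For smooth laws with full support and finite means, the sequential linear MQR model is invariant to the order of the outcomes exactly when it consists of univariate linear quantile regressions joined by a fixed copula. Two opposite orders already force this structure. A researcher who wants covariates to affect dependence must commit to a relative order for some outcomes, treat linearity as an approximation, or parametrize the quantile graph differently.

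The theorem concerns exact specification and does not bound the error of a growing series approximation. We also leave open whether analyticity in (A3)(ii) can be replaced by smoothness, and whether the result extends to transcendental designs such as $x=(1,w,\log w)$.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:sub}}

\begin{proof}
It suffices to take $\pi$ to be the identity and to delete one index $l$. Fix $x$ and the $\tau_j$ with $j\ne l$, and let $\tau_l\uparrow1$. The equations in \eqref{eq:seq} with $j<l$ do not involve $Y_l$. For $j>l$, dropping the restriction $Y_l\le q_l$ raises the probability by at most
\[
P[Y_1\le q_1,\dots,Y_{l-1}\le q_{l-1},Y_l>q_l\,|\,X=x]\le1-\tau_l .
\]
So the indices of the point $(q_j)_{j\ne l}$, computed for the subvector, converge to $(\tau_j)_{j\ne l}$. Since indices and points correspond homeomorphically, $(q_j)_{j\ne l}$ converges to the sequential quantile of the subvector. A pointwise limit of linear functions on $\mathcal X$ is linear.
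\end{proof}

\subsection*{Proof of Lemma \ref{lem:line}}

We use the following classical facts about real projective $3$-space \citep{HCV52}. Three pairwise skew lines lie on a smooth quadric. A line meeting a quadric in three points lies on it. The lines on such a quadric form two disjoint closed families, and two distinct lines on it are skew exactly when they belong to the same family.

\begin{proof}
Parametrize the segment affinely as $x(w)$, with $w$ in an open interval $I\ni0$. In this proof $F$, $F_j$ and $\Gamma_\tau$ refer to $x(0)$. For $y\in\R^2$ put $\tau=F(y)$, $u=F_1(y_1)$ and $v=F_2(y_2)$, and consider the lines
\[
\ell^1_y=\{(w,x(w)L_\tau(u)):w\in\R\},\qquad \ell^2_y=\{(w,x(w)M_\tau(v)):w\in\R\}.
\]
Both pass through $(0,y)$. For $w\in I$ both lie on the surface $\mathcal S_\tau=\{(w,y'):y'\in\Gamma_\tau(x(w))\}$. Their directions have the form
\[
(1,\alpha(y_1),b(y))\qquad\text{and}\qquad(1,a(y),\gamma(y_2)).
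\]
Each of $\alpha,b,a,\gamma$ is a difference quotient of sequential quantiles at two fixed values of $w$, so each is $C^2$.

Let $\Delta(y)=\gamma(y_2)-b(y)$. A point of $\mathcal S_\tau$ is determined by $w$ and its last coordinate. Hence the open set $\Omega=\{\Delta\ne0\}$ equals $\{y:\ell^1_y\ne\ell^2_y\}$. By \eqref{eq:meet}, it suffices to prove that $\Omega$ is empty.

\vspace{.3cm}
\noindent\textbf{Step 1. The doubly ruled parts are planar}

Let $A$ be a connected component of $\Omega\cap\Gamma_\tau$. For $y',y''$ in a short subarc of $A$, the lines $\ell^1_{y'}$ and $\ell^2_{y''}$ are distinct and meet at
\[
w=\frac{y_2'-y_2''}{\gamma(y_2'')-b(y')}\in I .
\]
Lines of the same type through different points of $\Gamma_\tau$ do not meet over $I$, because marginal quantiles are strictly increasing. So each line of one type meets those of the other type in distinct points.

If two of these $\ell^1$-lines are coplanar, their plane contains all the $\ell^2$-lines of the subarc, and then all its $\ell^1$-lines. Otherwise the $\ell^1$-lines are pairwise skew. The smooth quadric through three of them contains all the $\ell^2$-lines, and then all the $\ell^1$-lines, and the two types belong to opposite families. Surfaces obtained from overlapping subarcs share infinitely many lines and so coincide. Thus one plane or one quadric serves for all of $A$.

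Suppose it is a quadric. At an endpoint $y\in\Gamma_\tau$ of $A$, the line $\ell^1_y=\ell^2_y$ would belong to both families. Hence $A=\Gamma_\tau$. A smooth quadric does not contain the plane $w=0$, so a nonzero polynomial $\sum_{i+j\le2}c_{ij}\tilde y_1^i\tilde y_2^j$ vanishes on $\Gamma_\tau$. Letting $\tilde y_1\to\infty$ and using \eqref{eq:ends} gives $c_{20}=c_{10}=c_{00}=0$. The other end gives $c_{02}=c_{01}=0$, and then $c_{11}=0$. This is a contradiction.

The surface is therefore a plane. Since $\Gamma_\tau$ is strictly decreasing, its equation can be written $y_2+sy_1=r_0+r_1w$ with $s>0$. So $A$ is straight, and $b+s\alpha=r_1$ along $A$. As $\Gamma_\tau$ lies in the quadrant $\tilde y_1,\tilde y_2>0$, the segment $A$ is bounded, and $\Delta=0$ at both of its endpoints.

Let $\sigma=\partial_1F/\partial_2F$, and let $\delta=\partial_1-\sigma\partial_2$ be the derivative with respect to $y_1$ along quantile graphs. Put $H(y)=\alpha'(y_1)-\gamma'(y_2)$. We have shown the first two of the following identities on $\Omega$, and they imply the last two:
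\begin{equation}\label{eq:flat}
\delta\sigma=0,\qquad\delta(b+\sigma\alpha)=0,\qquad\delta\Delta=\sigma H,\qquad\delta^2\Delta=\sigma\,\delta H=\sigma(\alpha''+\sigma\gamma'').
\end{equation}
By continuity they hold on the closure $\overline\Omega$. Outside $\overline\Omega$ the function $\Delta$ vanishes identically. Hence
\begin{equation}\label{eq:bdry}
H=\delta H=0\quad\text{on the boundary of }\overline\Omega .
\end{equation}

\vspace{.3cm}
\noindent\textbf{Step 2. $\alpha''(y_1)=0$ on $\Omega$}

Suppose that $y^*\in\Omega$ and $\alpha''(y_1^*)\ne0$. Choose $J=[y_1^*,y_1^*+\varepsilon]$ on which $\alpha''\ne0$, and put $\tau^*=F_1(y_1^*)$. For $\tau<\tau^*$, let $A_\tau$ be the part of $\Gamma_\tau$ with $y_1\in J$. It is the graph of a function $f(\cdot,\tau)$ on $J$, where $f$ is $C^2$ and $\partial_\tau f>0$.

Near the strip $J\times\R$ we have $\partial_1H\ne0$, so $\{H=0\}$ is a $C^1$ curve there. By \eqref{eq:bdry}, every boundary point of $\overline\Omega$ in the strip is a critical point of the restriction of $F$ to this curve. The critical values of a $C^1$ function of one variable form a null set (Sard's theorem). So for almost every $\tau$, the connected arc $A_\tau$ either lies in $\overline\Omega$ or is disjoint from it.

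Let $T$ be the closure in $(0,\tau^*)$ of the open set $\{\tau:A_\tau\cap\Omega\ne\emptyset\}$. It contains $F(y^*)$ and has no isolated points. By the last paragraph and continuity, $A_\tau\subseteq\overline\Omega$ for all $\tau\in T$. Write $d(y_1,\tau)=\Delta(y_1,f(y_1,\tau))$. By \eqref{eq:flat}, on $J\times T$,
\begin{equation}\label{eq:strip}
f=r_0(\tau)-s(\tau)y_1,\qquad d=\gamma\big(r_0(\tau)-s(\tau)y_1\big)+s(\tau)\alpha(y_1)-r_1(\tau).
\end{equation}
Here $r_0,s,r_1$ can be defined as $C^1$ functions on all of $(0,\tau^*)$, by imposing the first equation at both endpoints of $J$ and the second at one. Since $T$ has no isolated points, \eqref{eq:strip} can be differentiated in $\tau$ on $T$.

We claim that $T$ is open. If $\tau_0\in T$ were a limit of levels outside $T$, then $d=\partial_\tau d=0$ on $J\times\{\tau_0\}$. From $\partial_{y_1}d=0$ we get $\gamma'(r_0-sy_1)=\alpha'(y_1)$. The equation $\partial_\tau d=0$ becomes
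\[
\alpha'(y_1)(r_0'-s'y_1)+s'\alpha(y_1)-r_1'=0,\qquad y_1\in J .
\]
Differentiating in $y_1$ gives $\alpha''(y_1)(r_0'-s'y_1)=0$. This is impossible, because $r_0'-s'y_1=\partial_\tau f>0$.

Hence $T=(0,\tau^*)$, and $f(\cdot,\tau)$ is affine on $J$ for every $\tau<\tau^*$. As $\tau\uparrow\tau^*$, however, $f(y_1^*,\tau)\to\infty$, while $f(y_1,\tau)$ has a finite limit at every other point of $J$. Affine functions cannot behave in this way. This proves the assertion of Step 2.

\vspace{.3cm}
\noindent\textbf{Step 3. $\Omega$ is empty}

The set $\Omega$ is unchanged when the roles of the outcomes are exchanged, so also $\gamma''(y_2)=0$ on $\Omega$. By \eqref{eq:flat}, $\Delta$ is affine along each segment $A$ of Step 1. It vanishes at both endpoints, hence on $A$. This contradicts $A\subseteq\Omega$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:curve}}

Step 1 below is a parameter count of the kind used for doubly ruled surfaces by \citet{GZ18}. The use of derivations in Step 3 follows an idea from work on the Mordell conjecture over function fields \citep{Grauert65}.

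We need B\'ezout's inequality: a polynomial of degree at most $N$ with more than $eN$ zeros on an irreducible curve of degree $e$ vanishes on that curve. We also use standard facts on function fields of one variable over an algebraically closed field of characteristic zero \citep{Stichtenoth09}. The orders of a nonzero function sum to $0$. The orders of a nonzero differential sum to $2g-2$, where $g$ is the genus. In a finite extension, the ramification indices above each place sum to the degree, and derivations extend uniquely. A field of genus zero is rational.

\begin{proof}
For part (a), let $\varphi(u,w)$ solve $C_{x(w)}(u,\varphi)=\tau$. A copula is determined by its level sets, so we can fix $\tau$ such that $\varphi$ depends on $w$. Write $L=L_\tau$ and $M=M_\tau$. By \eqref{eq:meet},
\begin{equation}\label{eq:phi}
x(w)L(u)=x(w)M(\varphi(u,w)).
\end{equation}
After passing to the span of $x(I)$, we may assume that the coordinates of $x(\cdot)$ are linearly independent. Then $L$ and $M$ are determined by the sequential quantiles at $k$ values of $w$, so they are $C^2$. They are also injective. The implicit function theorem, applied to the second coordinate of \eqref{eq:phi}, shows that $\varphi$ is $C^1$. It is strictly decreasing in $u$.

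Choose an open rectangle $U\times J$, with compact closure in $(\tau,1)\times I$, on which $\partial_w\varphi\ne0$. Since $\varphi$ depends on $w$ only through $x(w)$, the map $x$ is injective on $J$.

\vspace{.3cm}
\noindent\textbf{Step 1. The graphs satisfy a polynomial equation}

The Zariski closure of $x(I)$ in $\CC^k$ is an irreducible curve. Let $e$ be its degree. Let $\mathcal P_N$ be the space of functions on $I$ given by polynomials of degree at most $N$ in $x(w)$. Powers of a nonconstant coordinate and B\'ezout's inequality give $N+1\le\dim\mathcal P_N\le eN+1$. Take $N$ so large that $n=3eN+1$ satisfies $n^2<(N+1)^3$.

Fix $(u_0,w_0)\in U\times J$. Choose distinct $u_1,\dots,u_n$ near $u_0$, and an open interval $V\ni\varphi(u_0,w_0)$ contained in every $\varphi(u_i,J)$. Consider the polynomials
\[
\Psi(w;y)=\sum_{0\le i,j\le N}c_{ij}(w)y_1^iy_2^j,\qquad c_{ij}\in\mathcal P_N .
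\]
They form a space of dimension at least $(N+1)^3$. For a constant matrix $B$, the function $\Psi(w;x(w)B)$ belongs to $\mathcal P_{3N}$, which has dimension at most $n$. So some $\Psi\ne0$ makes this function vanish identically for $B=L(u_1),\dots,L(u_n)$.

Let $v\in V$ and choose $w_i\in J$ with $\varphi(u_i,w_i)=v$. The $w_i$ are distinct, because $\varphi$ is strictly decreasing in $u$. By \eqref{eq:phi}, $\Psi(w;x(w)M(v))$ vanishes at all $n$ of them, and hence identically by B\'ezout's inequality. Using \eqref{eq:phi} again,
\begin{equation}\label{eq:vanish}
\Psi(w;x(w)L(u))=0
\end{equation}
on a rectangle around $(u_0,w_0)$.

\vspace{.3cm}
\noindent\textbf{Step 2. A curve over a field of functions}

Consider all nonzero polynomials in $y$, with coefficients that are analytic algebraic functions on an interval, that satisfy \eqref{eq:vanish} on some open subrectangle of $U\times J$. Let $\Psi$ now be one of least degree, and rename its rectangle $U\times J$.

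Let $w_*$ be the left endpoint of $J$. Let $K$ be the field of germs of complex-valued analytic functions on intervals $(w_*,w_*+\varepsilon)$ that are algebraic over $\CC(w)$. It is closed under $d/dw$, and it is algebraically closed by Puiseux's theorem. The coordinates of $x$ are elements of $K$ that are linearly independent over $\CC$.

The polynomial $\Psi$ is irreducible in $K[y_1,y_2]$. Otherwise one of its proper factors would satisfy \eqref{eq:vanish} on a smaller rectangle. Let $\mathcal E$ be the function field over $K$ of the curve $\Psi=0$, and let $g$ be its genus. Let $\Sigma\ne\emptyset$ be the finite set of places at which $y_1$ or $y_2$ has a pole.

Define
\[
\mathcal Z=\{B\in\CC^{k\times2}:\Psi(xB)=0\text{ in }K\}.
\]
Expanding in a $\CC$-basis of $K$ shows that $\mathcal Z$ is an algebraic set. It contains $L(U)$. It also contains $M(v)$ whenever $v=\varphi(u,w)$ with $(u,w)\in U\times J$. Indeed $v\in\varphi(U,w')$ for all $w'$ near $w$. So the analytic function $\Psi(w';x(w')M(v))$ vanishes near $w$, and hence on $J$.

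\vspace{.3cm}
\noindent\textbf{Step 3. $2g-2+|\Sigma|\le0$}

Suppose that $2g-2+|\Sigma|>0$. Let $\mathcal U\subseteq\mathcal Z$ be an irreducible complex curve. Let $K(\mathcal U)$ be the fraction field of the domain $K\otimes_\CC\CC[\mathcal U]$, and let $B$ be the matrix of coordinate functions on $\mathcal U$. Distinct complex points of $\mathcal U$ give distinct values of $xB\in K^2$. So $y\mapsto xB$ embeds $\mathcal E$ in $K(\mathcal U)$ as a subfield of finite degree.

Let $D$ be the derivation of $K(\mathcal U)$ that equals $d/dw$ on $K$ and annihilates $\CC(\mathcal U)$. We claim that, if $z\in\mathcal E$ is a local parameter at a place $\mathfrak p$, then at every place above $\mathfrak p$
\begin{equation}\label{eq:reg}
Dz\text{ has no pole, and if }\mathfrak p\in\Sigma\text{ then }Dz/z\text{ has no pole.}
\end{equation}
The local rings of $K(\mathcal U)$ are localizations of rings $K\otimes_\CC\mathcal O$, where $\mathcal O$ is the coordinate ring of an affine part of the smooth projective model of $\mathcal U$. The derivation $D$ preserves each of them, which gives the first assertion. A place above $\mathfrak p\in\Sigma$ is a pole of an entry of $B$. It therefore comes from a complex point of that model, and has a local parameter $t\in\CC(\mathcal U)$. Write $z=t^\nu\eta$ with $\eta$ a unit. Since $Dt=0$, we get $Dz/z=D\eta/\eta$, which has no pole.

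Now take a second irreducible curve $\mathcal U'\subseteq\mathcal Z$, possibly equal to $\mathcal U$, with its $B'$ and $D'$. Embed $K(\mathcal U)$ and $K(\mathcal U')$ over $\mathcal E$, in any way, in an algebraic closure of $\mathcal E$. Let $\mathcal F$ be their compositum, and extend $D$ and $D'$ to $\mathcal F$. The derivation $h=D-D'$ vanishes on $K$.

Fix $f\in\mathcal E\setminus K$. For $z$ as above, $h(f)=(df/dz)\,h(z)$. By \eqref{eq:reg}, at a place $\mathfrak P$ of $\mathcal F$ above $\mathfrak p$ with ramification index $e_{\mathfrak P}$,
\[
\ord_{\mathfrak P}h(f)\ge e_{\mathfrak P}\left(\ord_{\mathfrak p}df+\mathbf 1\{\mathfrak p\in\Sigma\}\right).
\]
If $h(f)\ne0$, summing over $\mathfrak P$ gives $0\ge[\mathcal F:\mathcal E](2g-2+|\Sigma|)>0$. So $h(f)=0$. Since $\mathcal F$ is algebraic over $K(f)$, it follows that $D=D'$.

Thus $D$ annihilates both $B$ and $B'$. Applying it repeatedly to $x(B-B')=0$ gives $x^{(i)}(B-B')=0$ for all $i\ge0$. The Wronskian of linearly independent analytic functions is nonzero, so $B=B'$. This has two consequences.

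First, $\mathcal U=\mathcal U'$. The infinite set $\mathcal Z$ therefore contains exactly one irreducible curve, and it is the union of that curve $\mathcal U$ and a finite set. The infinite connected sets $L(U)$ and $M(\varphi(U\times J))$ lie in $\mathcal U$.

Second, all embeddings of $K(\mathcal U)$ over $\mathcal E$ coincide, so $K(\mathcal U)=\mathcal E$. Hence there are $R_0\in K[y_1,y_2]$, not divisible by $\Psi$, and a matrix $R$ over $K[y_1,y_2]$ such that
\begin{equation}\label{eq:inverse}
R_0(xB)\,B=R(xB)\qquad\text{for all }B\in\mathcal U .
\end{equation}
The finitely many coefficients involved are analytic on some $J'=(w_*,w_*+\varepsilon)\subseteq J$, and \eqref{eq:inverse} holds at each $w\in J'$.

The polynomial $R_0$ has finitely many zeros on the curve $\Psi=0$, so $R_0(xL(u))\ne0$ in $K$ for some $u\in U$. Take $w$ in a subinterval of $J'$ on which this function has no zero. Apply \eqref{eq:inverse} at $w$ to $L(u)$ and to $M(\varphi(u,w))$. By \eqref{eq:phi}, we obtain $M(\varphi(u,w))=L(u)$. As $M$ is injective, $\varphi(u,\cdot)$ is constant on the subinterval. This contradicts $\partial_w\varphi\ne0$.

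\vspace{.3cm}
\noindent\textbf{Step 4. Proof of (a)}

By Step 3, $g=0$ and $|\Sigma|\le2$. So $\mathcal E=K(z)$, and $z$ can be chosen so that $\Sigma\subseteq\{0,\infty\}$. Then $y_j=\lambda_j(z)$ with $\lambda_j\in K[z,1/z]$. Write $z=R_1(y)/R_2(y)$, where $\Psi$ does not divide $R_1R_2$.

After multiplication by a power of $R_1R_2$, the identities $y_j=\lambda_j(R_1/R_2)$ become congruences modulo $\Psi$ in $K[y_1,y_2]$. They involve finitely many elements of $K$, so they hold at every $w$ in some $J'=(w_*,w_*+\varepsilon)\subseteq J$. As in Step 3, there is $(u,w)\in U\times J'$ at which $(R_1R_2)(w;x(w)L(u))\ne0$. For this $w$ and all $u'$ near $u$, the point $x(w)L(u')$ lies on the Laurent curve obtained by evaluating the coefficients of $\lambda_1,\lambda_2$ at $w$. These points form an arc of $\Gamma_\tau(x(w))$.

\vspace{.3cm}
\noindent\textbf{Step 5. Proof of (b)}

Suppose that an arc of $\Gamma=\Gamma_\tau(x)$ lies on a Laurent curve, written as $\tilde y_j=\lambda_j(z)$. The image of the Riemann sphere $\mathbb P^1$ under $(\lambda_1,\lambda_2)$ is a closed algebraic curve in $\mathbb P^1\times\mathbb P^1$. Its affine equation vanishes on an arc of the connected analytic curve $\Gamma$, and hence on all of $\Gamma$. So every point of $\Gamma$ has a parameter $z\in\mathbb P^1$.

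Let $z_1$ be a limit point of these parameters as $\tilde y_1\to\infty$, and $z_2$ one as $\tilde y_2\to\infty$. Then $\lambda_1(z_1)=\lambda_2(z_2)=\infty$ and $\lambda_1(z_2)=0$. Poles occur only at $0$ and $\infty$, so $\{z_1,z_2\}=\{0,\infty\}$. By \eqref{eq:ends}, the product $\lambda_1\lambda_2$ vanishes at both of these points. It has no other possible pole, so it is identically zero. But it is positive on $\Gamma$, a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm}}

\begin{proof}
Under (c), the right side of \eqref{eq:coef} solves \eqref{eq:seq} by Sklar's theorem. This gives \eqref{eq:coef} and (b), and (b) implies (a). Steps 1 and 2 show that (a) implies (c).

\vspace{.3cm}
\noindent\textbf{Step 1. Two outcomes}

Fix $\tau<u<1$, and let $v(x)$ solve $C_x(u,v)=\tau$. By \eqref{eq:meet}, it is the zero of the second coordinate of $x\{M_\tau(v)-L_\tau(u)\}$. That coordinate is continuous in $x$ and strictly increasing in $v$. So $v(x)$ is continuous on $\mathcal X$.

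Under (A3)(i), Lemma \ref{lem:line} and continuity make $v(x)$ constant along polygonal paths. Under (A3)(ii), any two points of $\mathcal X$ are joined in $\mathcal X$ by a continuous semialgebraic path, and such a path is analytic and algebraic outside finitely many parameter values \citep{BCR98}. Lemma \ref{lem:curve} and continuity make $v(x)$ constant along it. In both cases $C_x$ does not depend on $x$.

\vspace{.3cm}
\noindent\textbf{Step 2. Induction on the number of outcomes}

The marginal quantiles are linear by Lemma \ref{lem:sub}. Let $|S|\ge2$, and suppose that every proper subset $S'$ of $S$ has a copula $C_{S'}$ that does not depend on $x$. Take $\pi\in\Pi$, and let $i$ be the last element of $S$ in $\pi$. Since $\Pi$ is reversing, some $\pi'\in\Pi$ has a different last element $j$ of $S$.

Put $S_0=S\setminus\{i,j\}$. Fix $u_l\in(0,1)$ for $l\in S_0$, and let $c=C_{S_0}(u_{S_0})$, with $c=1$ if $S_0$ is empty. Consider the law of $(Y_i,Y_j)$ given $X=x$ and $Y_l\le Q_l(u_l|x)$ for all $l\in S_0$. Its joint and marginal distribution functions are sections of $F_S$, $F_{S\setminus\{j\}}$ and $F_{S\setminus\{i\}}$, divided by $c$. Its tail probabilities are at most $1/c$ times the original ones. So it satisfies Assumption \ref{assump1}.

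We check that the order $j\to i$ is linear for this law. At the indices $(\tau_1,\tau_2)$, its first stage is $q_j=Q_j(u_j|x)$, where $u_j$ solves $C_{S\setminus\{i\}}(u_{S_0},u_j)=\tau_1c$. This $u_j$ does not depend on $x$, so $q_j$ is linear. By the induction hypothesis, $(Q_l(u_l|x))_{l\in S\setminus\{i\}}$ is a sequential quantile for the order induced by $\pi$, at indices that do not depend on $x$. The second stage $q_i$ solves $F_S=\tau_2F_{S\setminus\{i\}}$. It is therefore the last component of a sequential quantile of $Y_S$ for that order, again at fixed indices. By Lemma \ref{lem:sub} it is linear. The same argument with $\pi'$ shows that $i\to j$ is linear.

By Step 1, this bivariate law has a copula $\tilde C_{u_{S_0}}$ that does not depend on $x$. Hence, for all $u_i,u_j$,
\[
C_{S,x}(u_S)=c\,\tilde C_{u_{S_0}}\!\left(\frac{C_{S\setminus\{j\}}(u_{S_0},u_i)}{c},\frac{C_{S\setminus\{i\}}(u_{S_0},u_j)}{c}\right),
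\]
which does not depend on $x$. This completes the induction.

\vspace{.3cm}
\noindent\textbf{Step 3. Open sets of indices}

A function $q$ on $\mathcal X$ is linear if and only if $\sum_lc_lq(x_l)=0$ for every finite relation $\sum_lc_lx_l=0$ among points of $\mathcal X$. Under (A3)(ii), $\sum_lc_lq^\pi(\tau_1,\dots,\tau_m|x_l)$ is analytic on $(0,1)^m$. If it vanishes on a nonempty open set, it vanishes everywhere.

\vspace{.3cm}
\noindent\textbf{Step 4. Sets that are not reversing}

Suppose that $i$ precedes $j$ in every member of $\Pi$. Give $(Y_i,Y_j)$ the law of Example \ref{ex:one}. Let the other outcomes be standard normal, independent of each other and of $(X,Y_i,Y_j)$. Assumption \ref{assump1} holds. For $\pi\in\Pi$, the components $q_i,q_j$ are those of the example, and the other components are constants. So (a) holds, while the copula depends on $x$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop}}

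\begin{proof}
(a) With $e_0=0$ and $p_0=\tau$,
\[
\rho_p(e)=\sum_{j=0}^mp_j\Big(\max_le_l-e_j\Big)\ge\Big(\min_jp_j\Big)\max_j|e_j| .
\]
So the expected loss is finite and coercive. For $q\ne q'$, there is a nonempty open set of $y$ on which $(0,y-q)$ and $(0,y-q')$ have unique and different maximizing indices. As the density is positive, the expected loss is strictly convex.

Its $j$th partial derivative is $p_j-P_j(q)$, where $P_j(q)>0$ is the conditional probability that $Y_j-q_j$ is positive and is the largest residual. Also $\sum_jP_j(q)=1-F(q|x)$. Hence the minimizer lies on the $\tau$-graph, and each point $q$ of the graph is the minimizer for exactly one $p$, namely $(P_1(q),\dots,P_m(q))$.

(b) With $\iota=(1,\dots,1)$, we have $P_j(q)=\int_0^\infty\partial_jF(q+s\iota|x)\,ds$. Along this ray the ratio $\partial_jF/\sum_l\partial_lF$ is constant and equal to $\omega_j=e^{-q_j/(x\theta)}/\sum_le^{-q_l/(x\theta)}$. So $P_j(q)=\omega_j\{1-F(q|x)\}$. Solving $\omega_j=p_j/(1-\tau)$ together with $F(q|x)=\tau$ gives the formula.
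\end{proof}

\end{document}
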